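# The Complexity of Minimal Models of Saturated Clause Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisfiable clause set that is saturated by superposition determines, together with the term ordering, a minimal term-generated model. For Horn theories and positive universal conjectures, Horbach and Weidenbach reduce validity in this model to fixed domain reasoning. We determine how complex the model can be without the Horn restriction. Signatures and clause sets are finite, and orderings are reduction orderings that are total on ground terms.

Ground atoms can be evaluated if the ordering on terms and atoms is decidable and has order type $\omega$. For *every* term ordering of larger type, over a signature with a symbol of arity at least two, we construct a saturated set whose minimal model encodes true arithmetic in its ground atoms. Its clauses are positive, have at most two literals, and use one unary predicate. No sound calculus for this model is complete, even in the limit. Over all signatures and decidable orderings, minimal models define exactly the sets of numbers computable from some jump $0^{(\beta)}$ with $\beta$ below the small Veblen ordinal. Finally, under the Knuth–Bendix ordering with unit weights, one non-Horn clause makes existential atomic queries undecidable for the guarded fragment.

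## 1. Introduction

A clause set $N$ can entail a formula $\Phi$ in three senses. The formula may hold in all models ($N\models\Phi$), in all models generated by the ground terms over the signature $\mathcal F$ ($N\models_{\mathcal F}\Phi$), or in the minimal model $\mathcal I_N$ that superposition associates with a saturated set ($N\models_{Ind}\Phi$).

Horbach and Weidenbach [2010] designed a superposition calculus for $\models_{\mathcal F}$ and $\forall^*\exists^*$ conjectures. It works *in the limit*: it refutes one family of potential counterexamples after another, and succeeds if these families cover the domain. For Horn sets, their Propositions 4.1 and 4.2 reduce $\models_{Ind}$ to $\models$ for existential conjunctions of atoms, and to $\models_{\mathcal F}$ for universal ones. In particular, such existential queries are decidable in the Horn part of the guarded fragment. Their treatment of $\models_{Ind}$ is stated for arbitrary saturated sets, and they hope to carry the decidability results of superposition over to this semantics. We show how far this can go.

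The following example displays the obstacle. Over $\mathcal F=\{0,s\}$, take the saturated set
$$N_G=\{\ \to G(x,y),G(y,x)\ ,\quad \to G(x,x)\ \}$$
and compare atoms lexicographically. Of two atoms $G(t,t')$ and $G(t',t)$, the model construction makes the greater one true. Hence
$$N_G\not\models G(s(0),0),\qquad N_G\not\models_{\mathcal F}G(s(0),0),\qquad N_G\models_{Ind}G(s(0),0).$$
Indeed, $G$ denotes the term ordering itself. Non-Horn clauses can thus read the ordering, and we will see that they can also perform recursion along it.

We prove three results for finite signatures and finite clause sets.

1. **A dichotomy for all orderings** (Theorems 3.10 and 3.12). A decidable term ordering of type at most $\omega$ can be extended to atoms so that $\models_{Ind}$ always has a calculus that is complete in the limit. For every other term ordering this fails under every extension. If there is a symbol of arity at least two, the ground atoms of one minimal model already encode true arithmetic.
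2. **The exact ceiling** (Theorems 4.5 and 4.6). For a decidable term ordering of infinite type $\alpha$, extended lexicographically to atoms, minimal models define exactly the relations computable from some $0^{(\beta)}$ with $\beta<\alpha^\omega$. Over all decidable orderings, the exact bound is the small Veblen ordinal.
3. **The guarded fragment** (Theorem 4.7). Under the Knuth–Bendix ordering with unit weights, which has type $\omega$, the decidability result above fails as soon as one clause is not Horn.

The first two lower bounds use only positive clauses with at most two literals. For these sets, $\models$ and $\models_{\mathcal F}$ on ground atoms are decided by matching.

The main difficulty lies in the first result, where we know almost nothing about the ordering. We find an infinite chain of terms below a single term and run a counter machine inside this chain, in such a way that all its data only grow. The bounding term lets us place one such computation above another, and each layer evaluates a quantifier. Earlier work is discussed in Section 5.

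## 2. Preliminaries

We follow Bachmair and Ganzinger [1994] and Horbach and Weidenbach [2010].

### Terms and Clauses

A signature $\mathcal F$ is finite and contains a constant. Its ground terms form the set $\mathcal T$. A clause $\Gamma\to\Delta$ consists of two multisets of equations. There are finitely many predicates, and an atom $A$ abbreviates an equation $A\approx\mathit{true}$ in a separate sort without variables. A clause is *equality-free* if all its equations are atoms. An *expression* is a ground term of either sort.

### Orderings

A *term ordering* $\prec$ is well-founded, total on $\mathcal T$, stable under substitutions and compatible with contexts, and it has the subterm property. Its least ground term is a constant, which we call $a$ up to Section 4.2. An *extension* is such an ordering on both sorts that agrees with $\prec$ on $\mathcal T$ and has $\mathit{true}$ as its least element. The *type* and the *decidability* of an ordering refer to its ground part. An ordering given on ground terms is lifted by comparing all ground instances.

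A *lexicographic extension* puts atoms above terms. It compares atoms by a precedence on predicates and then by their arguments from left to right. For a lexicographic path ordering (LPO), this is again an LPO, with the predicates on top of the precedence. We abbreviate Knuth–Bendix ordering by KBO.

An equation $s\approx t$ is compared as $\{\{s,t\}\}$ in the antecedent and as $\{\{s\},\{t\}\}$ in the succedent. Clauses are compared as multisets of these occurrences.

### Herbrand Interpretations

For a ground instance $C$ of a clause in $N$, let $R_C$ be the set of rules produced by smaller instances. The instance $C=\Gamma\to\Delta,s\approx t$ *produces* $s\to t$ if

1. $s\succ t$ and $s\approx t$ is strictly maximal in $C$,
2. $s$ is irreducible by $R_C$, and
3. all equations of $\Gamma$, and none of $\Delta$, follow from $R_C$.

The set $R_N$ of all produced rules is confluent and terminating, and $\mathcal I_N$ is the congruence it generates. If $N$ is saturated and does not contain the empty clause, then $\mathcal I_N$ is a minimal model of $N$. The words *true* and *false*, applied to ground atoms, refer to $\mathcal I_N$.

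### Inferences and Redundancy

We use equality resolution, equality factoring, and left and right superposition, without selection. This is the calculus for fixed domains when there are no existential variables. A ground inference is redundant if its conclusion follows from ground instances of $N$ that are smaller than its maximal premise. A set is *saturated* if all ground instances of its inferences are redundant. We only consider saturated sets without the empty clause.

### Completeness in the Limit

A set of tuples of terms is *covering* if every ground tuple of that length is an instance of one of them. A *limit calculus* for $N$ is an algorithm that takes a conjecture $\forall\bar u\,\exists\bar x.\varphi$ with $\varphi$ quantifier-free and enumerates a set of tuples, which is covering if and only if $N\models_{Ind}\forall\bar u\,\exists\bar x.\varphi$. If there is a limit calculus, the valid conjectures form a $\Pi^0_2$ set.

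For $\models_{\mathcal F}$, such an algorithm always exists: enumerate the ground $\bar t$ with $N\models\exists\bar x.\varphi(\bar t,\bar x)$. We do not rely on the completeness theorem for constrained clauses. (As printed, it needs a correction for nonlinear constraints. Over $\{a,b\}$, the clauses $\to a\approx b$ and $u\approx x,v\approx x\,\|\,\Box$ form a saturated, non-covering set without Herbrand models.)

### Ordinals and Jumps

We use Kleene's ordinal notations $(\mathcal O,<_{\mathcal O})$ and the associated sets $H_c$ [Sacks 1990]. The set $H_c$ is empty at zero, a Turing jump at successors, and an effective join at limits. Its Turing degree $0^{(\beta)}$ depends only on the ordinal $\beta$ denoted by $c$. Below a fixed notation, $<_{\mathcal O}$ is recursively enumerable, and $H_{c'}$ is uniformly computable from $H_c$ for $c'<_{\mathcal O}c$. True arithmetic has degree $0^{(\omega)}$.

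The small Veblen ordinal $\Lambda=\vartheta(\Omega^\omega)$ is closed under sums and products. We need two known facts about it; see also Lepper [2001].

- **(V1)** Over a finite signature, every well-ordering of a set of ground terms that contains homeomorphic embedding has type less than $\Lambda$ [Schmidt 1979; Rathjen and Weiermann 1993].
- **(V2)** The types of the LPOs over finite signatures are cofinal in $\Lambda$ [Dershowitz and Okada 1988].

## 3. Minimal Models under Arbitrary Orderings

We first describe the minimal models of equality-free clause sets. We then treat orderings of type $\omega$, and finally show that all other orderings lead to hard models.

### 3.1 Positive Clauses

**Lemma 3.1.** *Let $N$ be equality-free. A ground atom $A$ is true if and only if $N$ has a ground instance $\Gamma\to\Delta,A$ in which all atoms of $\Gamma$ and $\Delta$ are smaller than $A$, those of $\Gamma$ are true, and those of $\Delta$ are false.*

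*Proof.* All produced rules have the form $B\to\mathit{true}$. The ordering condition says that $A$ is strictly maximal in the instance $C$. A clause that produces an atom $B\prec A$ is smaller than $C$, so $R_C$ and $R_N$ agree on $\Gamma$ and $\Delta$. Hence a clause producing $A$ has the stated form. Conversely, a clause of that form produces $A$ unless a smaller one has done so. ∎

**Lemma 3.2.** *An equality-free set $N$ is saturated if each of its clauses satisfies the following conditions.*

1. *The succedent has one or two atoms, and every antecedent atom is smaller than one of them.*
2. *If the succedent is $A,B$ and $\sigma=\mathrm{mgu}(A,B)$ exists, then $\to A\sigma$ belongs to $N$.*

*Proof.* No antecedent atom is maximal in any instance, so equality resolution and left superposition do not apply. Right superposition can only overlap two atoms at the root. Its conclusion has $\mathit{true}\approx\mathit{true}$ in the succedent and is a tautology. A ground conclusion of equality factoring follows from an instance of $\to A\sigma$ that is smaller than the premise. ∎

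**Definition 3.3.** A *positive Krom set* is a finite set of equality-free clauses $\to A$ and $\to A,B$ that satisfies condition 2 of Lemma 3.2. Two ground atoms $A,B$ are *neighbors* if $\to A,B$ is an instance of one of its clauses.

The two lemmas give the rule by which we evaluate our constructions.

**Proposition 3.4.** *A positive Krom set is saturated under every ordering. A ground atom is true if and only if it is an instance of a unit clause or has a smaller neighbor that is false.*

By contrast, a ground atom $A$ follows from such a set under $\models$ or $\models_{\mathcal F}$ only if it is an instance of a unit clause. Otherwise all atoms except $A$ form a Herbrand model.

### 3.2 Orderings of Type $\omega$

The facts in this subsection are essentially folklore. Clauses may contain equations here.

For an expression $s$, let $R_{\prec s}$ consist of the rules in $R_N$ whose left side is smaller than $s$. Call $t\prec s$ a *candidate* for $s$ if $N$ has a ground instance $\Gamma\to\Delta,s\approx t$, with $s\approx t$ strictly maximal, such that all equations of $\Gamma$ and none of $\Delta$ follow from $R_{\prec s}$.

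**Lemma 3.5.** *The rule $s\to t$ is in $R_N$ if and only if $s$ is irreducible by $R_{\prec s}$ and $t$ is the least candidate for $s$.*

*Proof.* Clauses $C$ with a strictly maximal succedent equation $s\approx t$, where $s\succ t$, are ordered first by $s$ and then by $t$. So $R_C=R_{\prec s}$ until one of them produces a rule for $s$. From then on, $s$ is reducible. ∎

**Proposition 3.6.** *If the extension is decidable and has type at most $\omega$, then the truth of ground equations in $\mathcal I_N$ is decidable, uniformly in the finite set $N$.*

*Proof.* The expressions $\preceq s$ form a finite set that is closed under subterms. We compute it by increasing height, stopping at the first height that contributes nothing. Only these expressions occur in the instances that define candidates for $s$. By Lemma 3.5 and recursion, we can therefore compute the finitely many rules with left side $\preceq s$. They suffice to normalize both sides of $s\approx t$ for $t\preceq s$. ∎

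### 3.3 Orderings of Larger Type

Fix a term ordering $\prec$ of type greater than $\omega$. It need not be decidable.

**Lemma 3.7.** *There are a context $h(x)=g(a,\dots,a,x,a,\dots,a)$ and a ground term $b$ such that $h^n(a)\prec b$ for all $n$.*

*Proof.* Let $b$ have infinitely many terms below it. Their heights are unbounded, because $\mathcal F$ is finite. By the pigeonhole principle, there are a symbol $g$ and an index $i$ with the following property: for every $n$, some $t\prec b$ has a branch that passes at least $n$ times from $g$ to its $i$-th argument. Let $h$ have $x$ in position $i$. Induction along the branch gives $h^n(a)\preceq t$, using the subterm property, compatibility with contexts, and the minimality of $a$. ∎

We call $\underline n=h^n(a)$ a *numeral*. Given a recursively enumerable relation $E\subseteq\mathbb N^2$, we want to represent the sets
$$X_0=\emptyset,\qquad X_{e+1}=\{x\mid \exists y.\ E(x,y)\text{ and }y\notin X_e\}.$$

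We use nondeterministic counter machines with registers $1,\dots,k$ and transitions $(q,op,q')$. The operation is $inc_i$, $dec_i$ or $zero_i$. The second requires register $i$ to be positive, and the third requires it to be zero.

There is a machine with states $q_{in}\ne q_{out}$ that, started in $q_{in}$ with registers $(y,0,\dots,0)$, can reach $q_{out}$ with $x$ in register 2 exactly if $E(x,y)$. It guesses $x$ and runs a semi-decision procedure [Minsky 1967]. By working on a copy of $x$ and clearing register 1 at the end, we ensure two further properties:

- Register 2 is never decremented.
- Every transition into $q_{out}$ has the operation $zero_1$.

Number the states $1,\dots,m$. Number the transitions and one further symbol $stop$ by $m+1,\dots,M-1$. These numbers and $0$ are the *tags*.

We can only rely on comparisons in which all components grow. We therefore store register $i$ as the difference of two growing numerals $p_i$ and $n_i$. A tag is stored in the same way, as an offset from a growing clock $z$.

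Suppose that $\mathcal F$ has a symbol $f$ of arity at least two. Write $s\circ t=f(s,t,a,\dots,a)$, associating to the right. For $\bar r=(p_1,n_1,\dots,p_k,n_k)$ and a tag $j$, put
$$[j,z,\bar r,L]=P\big((h^{j+1}(z)\circ z\circ p_1\circ n_1\circ\dots\circ p_k\circ n_k)\circ L\big).$$
A ground atom of this form determines $j$, $z$, $\bar r$ and $L$. The inner list has $\ell=2k+2$ entries. Let $B=b\circ\dots\circ b$ with $\ell$ entries, and put
$$L_0=a,\qquad L_{e+1}=B\circ L_e,\qquad W(y,L)=[0,a,(y,a,\dots,a),L].$$

**Definition 3.8.** The set $N_E$ consists of the following clauses, where $y,z,L,p_i,n_i$ are variables and $\delta=(q,op,q')$ ranges over the transitions:
$$\begin{array}{lll}
(1)&\to W(y,L),\ [q_{in},a,(y,a,\dots,a),L]\\
(2)&\to [q,z,\bar r,L],\ [\delta,z,\bar r,L]\\
(3)&\to [\delta,z,\bar r_\delta,L],\ [q',h^M(z),\bar r'_\delta,L]\\
(4)&\to [\delta,z,\bar r\{n_i\mapsto p_i\},L]&\text{if }op=dec_i\\
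(5)&\to [q_{out},z,\bar r,L],\ [stop,z,\bar r,L]\\
(6)&\to [stop,z,\bar r,L],\ W(p_2,B\circ L)
\end{array}$$
The lists in (3) are given by this table:

| $op$ | $\bar r_\delta$ | $\bar r'_\delta$ |
|---|---|---|
| $inc_i$ | $\bar r$ | $\bar r\{p_i\mapsto h(p_i)\}$ |
| $dec_i$ | $\bar r$ | $\bar r\{n_i\mapsto h(n_i)\}$ |
| $zero_i$ | $\bar r\{n_i\mapsto p_i\}$ | $\bar r\{n_i\mapsto p_i\}$ |

The two atoms of a clause have different tags and so do not unify. Thus $N_E$ is a positive Krom set.

**Lemma 3.9.** *Under every extension, $W(\underline x,L_e)$ is true in $\mathcal I_{N_E}$ if and only if $x\in X_e$.*

*Proof.* In every ground instance of (1), (2), (3) and (5), the right atom arises from the left one by inserting copies of $h$, so it is the greater one. Only the orientation of (6) is unknown. From now on, the letters $y,z,L,p_i,n_i$ denote arbitrary ground terms.

Fix $L$. A triple $(q_{in},a,(y,a,\dots,a))$ is *initial* if $W(y,L)$ is false. A *step* along $\delta=(q,op,q')$ leads from $(q,z,\bar r)$ to $(q',h^M(z),\bar r')$ as follows:

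- For $inc_i$, it replaces $p_i$ by $h(p_i)$.
- For $dec_i$, it requires $p_i\ne n_i$ and replaces $n_i$ by $h(n_i)$.
- For $zero_i$, it requires $p_i=n_i$ and leaves $\bar r$ unchanged.

A triple is *reachable* if finitely many steps lead to it from an initial triple.

*(a) For a state $q$, the atom $[q,z,\bar r,L]$ is true exactly if $(q,z,\bar r)$ is reachable.*

For a transition $\delta$ leaving $q$, the only smaller neighbor of $[\delta,z,\bar r,L]$ is $[q,z,\bar r,L]$. So the former is false exactly if the latter is true and (4) does not apply. The smaller neighbors of an atom with a state tag come from (1) and (3). Such an atom is therefore true exactly if its triple is initial or results in one step from the triple of a true atom. The claim follows by induction on the size of $z$.

*(b) If $(q_{out},z,\bar r)$ is reached from the start term $y$, then $y$, $z$ and all entries of $\bar r$ are numerals.*

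Along the steps, $p_1$ has the form $h^c(y)$, and all other entries and $z$ are numerals. The last step tests $p_1=n_1$. So $h^c(y)$, and hence $y$, is a numeral.

On numerals, steps are exactly the moves of the machine, with register $i$ read as $p_i-n_i$. Moreover, $n_2$ remains $a$. Consequently, a triple $(q_{out},z,\bar r)$ with $p_2=\underline x$ is reachable if and only if there is a number $y$ such that $E(x,y)$ holds and $W(\underline y,L)$ is false.

*(c) The atom $[stop,z,\bar r,L]$ is false exactly if $(q_{out},z,\bar r)$ is reachable. In that case it is smaller than $W(p_2,B\circ L)$.*

If the triple is not reachable, the atom is true by (a) and (5). If it is reachable, all $\ell$ entries of the inner list are numerals by (b), and thus smaller than $b$. This gives
$$[stop,z,\bar r,L]\ \prec\ P(B\circ L)\ \prec\ W(p_2,B\circ L).$$
The only smaller neighbor of the atom is then the true atom $[q_{out},z,\bar r,L]$, so it is false.

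Finally, smaller neighbors of $W$-atoms can only come from (6). The atom $W(\underline x,a)$ has none and is false. By (b) and (c), $W(\underline x,B\circ L)$ is true if and only if $W(\underline y,L)$ is false for some $y$ with $E(x,y)$. Induction on $e$ completes the proof. ∎

**Theorem 3.10 (Lower Bound for Every Ordering).** *Let $\mathcal F$ contain a symbol of arity at least two, and let $\prec$ be a term ordering of type greater than $\omega$. There are a positive Krom set $N$ over $\mathcal F$ with one unary predicate $P$ and a computable map $\varphi\mapsto t_\varphi$ from sentences of arithmetic to ground terms such that, under every extension,*
$$N\models_{Ind}P(t_\varphi)\iff(\mathbb N,+,\cdot)\models\varphi .$$

*Proof.* Identify sentences with their codes. Write them with the connective $\psi\mid\chi$, meaning $\neg\psi\vee\neg\chi$, and the quantifier $\mathsf Qx.\psi$, meaning $\exists x.\neg\psi$. Define the *successors* of a sentence as follows:

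- Those of $\psi\mid\chi$ are $\psi$ and $\chi$.
- Those of $\mathsf Qx.\psi$ are the numerical instances of $\psi$.
- A true atomic sentence has the successor $0=1$, and a false one has none.

Let $E(\varphi,\psi)$ say that $\psi$ is a successor of $\varphi$. This relation is decidable, and a sentence is true exactly if it has a false successor. By induction on $e$, if all $E$-paths from $\varphi$ have length at most $e$, then $\varphi\in X_e$ exactly if $\varphi$ is true. It suffices to take for $e$ the number of connectives and quantifiers in $\varphi$ plus one. Let $N=N_E$ and $P(t_\varphi)=W(\underline\varphi,L_e)$, and apply Lemma 3.9. ∎

The theorem covers every LPO with a symbol of arity at least two, since $a\circ\dots\circ a\prec(a\circ a)\circ a$. It also covers every KBO that has such a symbol and a unary symbol of weight zero.

**Proposition 3.11.** *Let $\mathcal F$ be arbitrary and let $\prec$ have type greater than $\omega$. For every arithmetical set there is a positive Krom set to whose true ground atoms it is many-one reducible, under every extension.*

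*Proof.* With $E$ as in the last proof, the set reduces to some fixed $X_e$. Take a predicate $P$ whose arguments form $e+1$ blocks of length $\ell$. For $d\le e$, use
$$P(\underbrace{b,\dots,b}_{d\ell},\,h^{j+1}(z),z,\bar r,\,a,\dots,a)$$
in place of $[j,z,\bar r,L_d]$. Include clauses (1)–(5) for each $d\le e$, and (6) for each $d<e$.

The atom determines $d$, because only one block begins with two different entries. The comparison of a false $stop$ atom with the next $W$-atom in (c) now holds argument by argument. The rest of the proof of Lemma 3.9 is unchanged. ∎

**Theorem 3.12 (Dichotomy).** *Let $\prec$ be a decidable term ordering.*

1. *If its type is at most $\omega$, then for any finite set of predicates it has an extension under which every finite saturated set has a limit calculus.*
2. *Otherwise there is a positive Krom set that has no limit calculus under any extension.*

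*Proof.* (1) Assign to a term the term itself, and to an atom its greatest argument, or $a$ if it has none. Compare expressions by their assigned terms, break ties by a lexicographic extension, and put $\mathit{true}$ first. This is a decidable extension. Its type is at most $\omega$, since each term is assigned to finitely many expressions. By Proposition 3.6, we can enumerate the ground tuples $\bar t$ with $N\models_{Ind}\exists\bar x.\varphi(\bar t,\bar x)$.

(2) Apply Proposition 3.11 to an arithmetical set outside $\Pi^0_2$. ∎

**Example 3.13.** The degree $0^{(\omega)}$ in Theorem 3.10 cannot be raised. Take constants $a,b$ and a binary symbol $f$. Compare expressions by their number of occurrences of $b$, and then by a KBO with unit weights. The type is $\omega^2$.

Let $N$ be finite, and let $R^m$ consist of the rules of $R_N$ whose left side has fewer than $m$ occurrences of $b$. An expression with exactly $m$ occurrences has only finitely many smaller ones with the same number, and they can be listed. By Lemma 3.5, $R^{m+1}$ is thus uniformly computable from a fixed finite number of jumps of $R^m$. An equation with fewer than $m$ occurrences of $b$ holds in $\mathcal I_N$ exactly if it follows from $R^m$. So $0^{(\omega)}$ decides all ground equations. ◇

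## 4. Path Orderings and Knuth–Bendix Orderings

For lexicographic extensions, and thus for LPOs with the predicates on top, we can determine exactly what minimal models define. Afterwards we return to type $\omega$ and consider the guarded fragment.

### 4.1 Transfinite Recursion with Positive Clauses

Fix a term ordering $\prec$ of infinite type $\alpha$.

**Definition 4.1.** A relation on $\mathcal T$ is *realizable* if it is the interpretation of a predicate in the minimal model of a positive Krom set, under some lexicographic extension.

By Proposition 3.4, realizations with disjoint predicates can be combined. They are also unaffected by further clauses, provided each of these contains a new predicate that is greater than all old ones. The set $N_G$ from the introduction realizes $\succeq$ over any signature.

**Lemma 4.2.** *Let $\varphi(\bar x,\bar d)$ be a first-order formula built from $\mathcal F$, realizable relations, and a relation symbol $Z$ of arity $|\bar x|+|\bar d|$. Define $X$ by recursion along $\prec_{lex}$: the statement $X(\bar s,\bar t)$ holds if $\varphi(\bar s,\bar t)$ holds in $\mathcal T$ with*
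$$Z=\{(\bar s',\bar t')\in X\mid\bar s'\prec_{lex}\bar s\}.$$
*Then $X$ is realizable.*

*Proof.* We carry out the construction below twice. If $Z$ does not occur, it shows that realizable relations are closed under first-order definitions. Since $\succeq$ is realizable, so are equality and $\prec_{lex}$. In the general case we may therefore use a predicate $Less$ for $\prec_{lex}$.

Write $\neg\varphi$ using negated atoms, $\mid$ and $\mathsf Q$, with bound variables distinct from $\bar x,\bar d$. List its subformulas, down to the negated atoms, as $\psi_1,\dots,\psi_m$, each after its own subformulas. Let $\bar w$ list $\bar d$ and then the bound variables. Choose ground terms $c_1\prec\dots\prec c_{m+1}$ and a new greatest predicate $S$. Abbreviate
$$S_i=S(\bar x,c_i,\bar w),\qquad S_*(\bar s,\bar t)=S(\bar s,c_{m+1},\bar t,a,\dots,a).$$
Add the clause $\to S_*(\bar x,\bar d),S_m$ and the following clauses:

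| $\psi_i$ | clauses |
|---|---|
| $\neg R(\bar t)$ with $R\ne Z$ | $\to S_i,R(\bar t)$ |
| $\neg Z(\bar s,\bar t)$ | $\to S_i,Less(\bar s,\bar x)$ and $\to S_i,S_*(\bar s,\bar t)$ |
| $\psi_j\mid\psi_l$ | $\to S_i,S_j$ and $\to S_i,S_l$ |
| $\mathsf Qw.\psi_j$ | $\to S_i,S_j\{w\mapsto w'\}$ with $w'$ fresh |

The atoms of each clause differ in their predicate or in the term $c_i$, so the result is a positive Krom set.

In every ground instance the left atom is the greater one, with one exception: the instances of $\to S_i,S_*(\bar s,\bar t)$ in which $\bar s\prec_{lex}\bar x$ fails. There $S_i$ is true, because $Less(\bar s,\bar x)$ is false. By Proposition 3.4, these instances have no effect on $S_*(\bar s,\bar t)$.

We claim that an instance of $S_i$ is true exactly if the corresponding instance of $\psi_i$ holds, and that $S_*$ denotes $X$. This follows by induction on the atom ordering. In the second row, $S_i$ is true exactly if $\bar s\prec_{lex}\bar x$ fails or the smaller atom $S_*(\bar s,\bar t)$ is false. That is the meaning of $\neg Z(\bar s,\bar t)$. In the other rows, Proposition 3.4 restates the meaning of $\psi_i$. The first clause makes $S_*(\bar x,\bar d)$ the negation of $\psi_m$, which does not depend on the remaining variables.

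Finally, take new predicates $X^+>X^->S$ and add $\to X^-(\bar x,\bar d),S_*(\bar x,\bar d)$ and $\to X^+(\bar x,\bar d),X^-(\bar x,\bar d)$. Then $X^+$ denotes $X$. ∎

Choose any non-constant symbol $g$, put $h(x)=g(x,a,\dots,a)$, and identify $n$ with $h^n(a)$.

**Lemma 4.3.** *The set of numerals, addition and multiplication on numerals, and a computable Gödel numbering of $\mathcal T$ by numerals are realizable.*

*Proof.* Proper subterms are smaller, so Lemma 4.2 permits recursion on subterms. The numerals are defined by $x=a\vee\exists y.(x=h(y)\wedge Z(y))$. The graphs of addition and multiplication are defined in turn by their usual recursions on the first argument. The number of $f(t_1,\dots,t_n)$ is obtained from a code for $f$ and the numbers of the $t_i$ by a polynomial pairing function. ∎

### 4.2 The Exact Level

**Lemma 4.4.** *Let the extension be decidable and of type $\gamma$, and let $N$ be finite, possibly with equations. Then the first-order theory of $\mathcal I_N$ is computable from $0^{(\omega\cdot(\gamma+1))}$.*

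*Proof.* By Lemma 3.5, one $\Sigma^0_j$ formula, for some fixed $j$, defines the rules with left side $s$ from $s$ and $R_{\prec s}$.

Replace each expression $s$ by a sequence $(s,0),(s,1),\dots$ and add a top element. In this decidable well-ordering we can recognize limits, compute predecessors of successors, and compute increasing sequences converging to limits. The recursion theorem therefore gives a computable isomorphism $o$ onto an initial segment of $\mathcal O$. The top element receives a notation for $\omega\cdot\gamma$.

By effective transfinite recursion, the rules for $s$ are uniformly computable from $H_{o(s,j)}$. Indeed, $H_{o(s,0)}$ uniformly computes $H_{o(t,j)}$ for all $t\prec s$, and hence computes $R_{\prec s}$. Then $j$ jumps evaluate the formula.

So $R_N$ is computable from $0^{(\omega\cdot\gamma)}$. The congruence $\mathcal I_N$ is arithmetical in $R_N$, and $\omega$ further jumps compute its theory. ∎

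**Theorem 4.5 (Lexicographic Extensions).** *Let $\prec$ be a decidable term ordering of infinite type $\alpha$. For a relation $X$ on $\mathcal T$, the following are equivalent.*

1. *$X$ is realizable.*
2. *$X$ is first-order definable in $\mathcal I_N$, for some finite saturated set $N$ (possibly with equations) and some lexicographic extension.*
3. *$X$ is computable from $0^{(\beta)}$ for some $\beta<\alpha^\omega$.*

*Proof.* Statement 1 implies 2 by Proposition 3.4. The type $\gamma$ of a lexicographic extension is a finite sum of finite powers of $\alpha$. Hence $\omega\cdot(\gamma+1)<\alpha^\omega$, and 2 implies 3 by Lemma 4.4.

Assume 3. Choose a notation $e$ for $\beta$ and a number $k$ with $\beta<\alpha^k$. We define sets $Y_{\bar s}\subseteq\mathbb N$ by recursion along $(\mathcal T^k,\prec_{lex})$, which has type $\alpha^k$. Let $c\le_{\mathcal O}e$ be the least notation for which $\langle c,0\rangle$ lies in no earlier set, and put
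$$Y_{\bar s}=\{\langle c,0\rangle\}\cup\{\langle c,n+1\rangle\mid n\in H_c\}.$$
If there is no such $c$, put $Y_{\bar s}=\emptyset$. For $\xi\le\beta$, the $\xi$-th tuple treats the notation of $\xi$.

The notations below $e$ and their ordering are recursively enumerable. Moreover, one arithmetical formula defines $H_c$ from $c$ and the sets $H_{c'}$ with $c'<_{\mathcal O}c$, and these are stored in the earlier $Y_{\bar s'}$. By Lemma 4.3, the recursion thus has the form required in Lemma 4.2, and $\{(\bar s,n)\mid n\in Y_{\bar s}\}$ is realizable.

Now $H_e=\{n\mid\exists\bar s.\langle e,n+1\rangle\in Y_{\bar s}\}$ is realizable. The relation $X$ is first-order definable from $H_e$ and the relations of Lemma 4.3, so it is realizable as well. ∎

**Theorem 4.6 (Exact Ceiling).**

1. *For every decidable extension and every finite set $N$, the first-order theory of $\mathcal I_N$ is computable from $0^{(\beta)}$ for some $\beta<\Lambda$.*
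2. *Let $X\subseteq\mathbb N$ be computable from $0^{(\beta)}$ with $\beta<\Lambda$. There are a finite signature, an LPO and a positive Krom set whose minimal model interprets a unary predicate by the numerals of $X$.*

*Proof.* (1) The extension contains homeomorphic embedding, by the subterm property and compatibility with contexts. Its type is less than $\Lambda$ by (V1), and Lemma 4.4 applies.

(2) By (V2), there is an LPO of infinite type greater than $\beta$. Apply Theorem 4.5. ∎

### 4.3 Guarded Clauses

Under an extension of type $\omega$, one may still hope that existential queries remain decidable in the classes that superposition decides. We refute this for the guarded fragment. We only need conjunctions of sentences of the forms
$$\exists x.A,\qquad\forall\bar x.(G\to\exists y.A),\qquad\forall\bar x.(G\to\varphi),$$
without equality and function symbols. Here $G$ and $A$ are atoms, $G$ contains all of $\bar x$, and $\varphi$ is quantifier-free. Each conjunct is Skolemized separately.

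**Theorem 4.7 (One Non-Horn Clause).** *Use the KBO in which all function and predicate symbols have weight one. It is $\Sigma^0_1$-complete to decide $N\models_{Ind}\exists\bar x.P(\bar x)$, where $N$ is the clause form of such a guarded sentence, is saturated, and has exactly one non-Horn clause. The reduction works for every precedence.*

*Proof.* Membership follows from the algorithm in Proposition 3.6.

For hardness, take a deterministic two-counter machine that starts with $(c_1,c_2)=(0,0)$. We may assume that each non-halting state $q$ has two *branches* $(q,0)$ and $(q,+)$, taken when $c_1=0$ and $c_1>0$, respectively. A branch names a target state and changes the counters to $(c_1+d,c_2)$ or $(c_2,c_1+d)$, where $d\in\{-1,0,1\}$ and no counter becomes negative. Halting is $\Sigma^0_1$-complete [Minsky 1967].

Let $a$ be a constant. A tuple $\bar t=(t_1,t_2,t_3,a)$ with size vector $w=(w_1,w_2,w_3,1)$ *represents* the counters
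$$c_1=w_2-2w_1,\qquad c_2=w_3-w_2-2w_1.$$
The new counters of a branch are then $(\lambda\cdot w,\mu\cdot w)$ for fixed $\lambda,\mu\in\{-2,-1,0,1\}^4$. Add a branch $start$ with $\lambda=\mu=0$ whose target is the initial state. Each state $q$ receives a four-place predicate $Q_q$.

*Updates.* Let $\kappa=(6,6,6,6)$. For a positive vector $\nu$, the list $\bar x^\nu$ has $\nu_i$ copies of $x_i$, for $i=1,\dots,4$. The list $\bar y_\nu$ arises from it by renaming all but the first copy of each $x_i$ to distinct fresh variables. Each branch, with target $q'$, receives its own symbols $U,U',U'',f,f',f''$ and the clauses
$$\begin{aligned}
U(\bar y_\kappa)&\to U'(f(\bar y_\kappa),\bar x^{\kappa+\lambda}),\\
U'(z_1,\bar y_{\kappa+\lambda})&\to U''(z_1,f'(z_1,\bar y_{\kappa+\lambda}),\bar x^{\kappa+\mu}),\\
U''(z_1,z_2,\bar y_{\kappa+\mu})&\to Q_{q'}(z_1,z_2,f''(z_1,z_2,\bar y_{\kappa+\mu}),x_4).
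\end{aligned}$$
From $U(\bar t^{\,\kappa})$ they derive one atom $Q_{q'}(\bar t')$, with sizes
$$w'_1=1+\kappa\cdot w,\qquad w'_2=2w'_1+\lambda\cdot w,\qquad w'_3=2w'_1+w'_2+\mu\cdot w.$$
So $\bar t'$ represents $(\lambda\cdot w,\mu\cdot w)$.

*Tests.* For $\bar x=(x_1,x_2,x_3,x_4)$, abbreviate
$$T[\bar x]=T(\bar x,x_4),\quad Z[\bar x]=Z(\bar x,x_4,x_4,x_1,x_1,x_1,x_1),\quad Y[\bar x]=Y(\bar x,x_4,x_2,x_2).$$
Add $\to U_{start}(a,\dots,a)$, the non-Horn clause $T[\bar x]\to Z[\bar x],Y[\bar x]$, and, for each non-halting $q$,
$$Q_q(\bar x)\to T[\bar x],\qquad Q_q(\bar x),Z[\bar x]\to U_{q,0}(\bar x^\kappa),\qquad Q_q(\bar x),Y[\bar x]\to U_{q,+}(\bar x^\kappa).$$

All clauses arise from guarded sentences of the stated forms, with $a$ as Skolem constant. Every succedent atom is larger in size than every antecedent atom of its clause and contains each variable at least as often. It is thus greater in the KBO, and $N$ is saturated by Lemma 3.2.

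The atoms $Z[\bar t]$ and $Y[\bar t]$ occur in the succedent of just one ground instance. By Lemma 3.1, the smaller one is false, and the greater one is true exactly if $T[\bar t]$ is. If $\bar t$ represents $(c_1,c_2)$, then the size of $Y[\bar t]$ minus that of $Z[\bar t]$ is
$$2w_2-4w_1-1=2c_1-1.$$
So $Z[\bar t]$ is chosen if $c_1=0$, and $Y[\bar t]$ is chosen if $c_1>0$.

An atom with any other predicate is true exactly if it is the succedent of an instance with true antecedent. By induction on the ordering, every true $Q_q$-atom represents a configuration of the run. By induction on the run, every configuration is so represented. Hence $N\models_{Ind}\exists\bar x.Q_{halt}(\bar x)$ if and only if the machine halts. ∎

## 5. Conclusion

Completeness in the limit can be carried over from fixed domains to all minimal models exactly for those decidable term orderings whose type is at most $\omega$, with a suitable extension to atoms. For every larger type, given a symbol of arity at least two, some minimal model is not even arithmetical. The small Veblen ordinal is the exact ceiling for decidable orderings.

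The closest earlier results come from logic programming, whose perfect models Bachmair and Ganzinger [1991] connected with the construction of $\mathcal I_N$. Apt and Blair [1990] showed that stratified programs reach every arithmetical level. Blair, Marek and Schlipf [1995] showed that locally stratified programs define all hyperarithmetical sets. The idea of obtaining jumps from layers of negation comes from this work, and Proposition 3.4 is the familiar rule for winning positions in a game.

Those programs need not be saturated, however, and their stratifications need not come from a reduction ordering. Theorem 4.6 shows that the hyperarithmetical result does not transfer to superposition with decidable orderings, and identifies the part that does. Theorem 3.10 works with an ordering that is given in advance and otherwise arbitrary.

The non-semi-decidability observed by Horbach and Weidenbach [2010] concerns quantified conjectures. So does the undecidability of the theory of LPOs [Comon and Treinen 1997], which $N_G$ inherits. The $\Pi^1_1$-completeness results of Kovács, Robillard and Voronkov [2017] and of Horbach, Voigt and Weidenbach [2017] range over all interpretations of free symbols and use quantified formulas. Our first two lower bounds concern ground atoms in one model. Di Stefano et al. [2025] prove undecidability for reasoning over all minimal models in description logics, whereas Theorem 4.7 concerns the model selected by the ordering.

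On the positive side, Ganzinger and Stuber [1992] and Comon and Nieuwenhuis [2000] work with universally reductive clauses. Peltier [2003] and Horbach and Weidenbach [2009] extract effective models from saturated sets under further conditions. Janota, Rawson and Schulz [2026] do so for unit equations and propose an extension to richer clauses. By Theorem 3.10, no such method can evaluate $\mathcal I_N$ for all positive two-literal clauses under an LPO with a binary symbol. This does not exclude computing a *different* model, and positive Krom sets have a trivial one.

Two questions remain open here. We have determined the exact level of an individual ordering in general only for lexicographic extensions. And Theorem 4.7 depends on weights, so it settles neither the guarded fragment under the path orderings of Ganzinger and de Nivelle [1999] nor the monadic class.
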